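# Sharp Missing-Information Thresholds for Asynchronous Distributed EM Under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a nondegenerate maximum, EM converges at the rate $\rho<1$, the largest eigenvalue of the standardized missing information matrix $R$. We determine what replaces this law when an exact M step combines E steps with arbitrary delays, including results that arrive out of order. The worst-case local rate $r$ is an $L^1$ joint spectral radius of the workers' missing information matrices, and it can exceed one. It is at most the Frobenius norm $\|R\|_F$. Over all ways of dividing $R$ among workers, this bound is sharp within a factor $\sqrt{2/\pi}$, and it becomes exact as $\rho/\|R\|_F\to0$.

The critical value of $\rho$ for stability of all models with $d$ parameters is exactly $1/\lambda(d)$, where $\lambda(d)$ is the maximal projection constant of $d$-dimensional Banach spaces. For $k$ workers, it is at least $2/(1+\sqrt k)$, with equality when $k$ is a square. Both thresholds are already sharp in Student-$t$ regression. For Gaussian complete data with known covariance, we prove global convergence under a uniform Frobenius condition.

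**Keywords:** Asynchronous Computation, EM Algorithm, Missing Information, Projection Constant, Rate of Convergence

## 1. Introduction

Asynchronous distributed EM divides a data set among $k$ workers and lets a manager perform M steps without waiting for all of them. Srivastava, DePalma and Liu (2019) proposed it for general models. Liu, Srivastava and Bandyopadhyay (2025) developed a version, ADECME, for matrix-variate skew-$t$ regression and reported large savings in computing time.

Both convergence analyses use the free-energy argument of Neal and Hinton (1998). In that argument, stored statistics may grow old, but each newly received statistic must have been computed at the current parameter. A result that arrives after the manager has moved on does not meet this requirement. It must be discarded, or else used without the ascent guarantee.

We ask when late results are safe to use. For batch EM, local behavior is determined by the missing information (Dempster, Laird and Rubin, 1977), and we seek an answer in the same terms. Throughout, the M step is exact. The local results concern a nondegenerate maximum, and delays may reorder a worker's results unless stated otherwise.

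Our main contributions are the following.

1. **The exact rate.** For each regular model and partition, we identify the worst-case local rate $r$. The maximum is stable under all delays if $r<1$, and unstable under some bounded delays if $r>1$ (Theorem 1).

2. **A Frobenius law.** We prove that $r\le\|R\|_F$. For every $R$, the supremum of $r$ over its divisions among workers is at least $\sqrt{2/\pi}\,\|R\|_F$. It equals $(1-o(1))\|R\|_F$ as $\rho/\|R\|_F\to0$ (Theorem 2).

3. **Exact universal thresholds.** The critical fraction of missing information is $1/\lambda(d)$ for $d$ parameters, and $2/(1+\sqrt k)$ for a square number $k$ of workers (Theorem 3). For $d=2$, it is $3/4$, and an in-order round robin with constant latency already attains it.

4. **Global convergence.** Suppose that the complete-data log likelihood is quadratic with a fixed Hessian and that the total standardized missing information is everywhere at most $\bar R$. Then $\sqrt{2\pi}\,\|\bar R\|_F<1$ gives convergence from every start, for any partition and delays (Theorem 4).

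Existing rate bounds for incremental EM, such as those of Karimi et al. (2019) and Fort, Gach and Moulines (2021), evaluate each new E step at the current iterate. Our delay model is the totally asynchronous one of Baudet (1978) and Bertsekas and Tsitsiklis (1989); see Feyzmahdavian and Johansson (2023) for recent rate results. Delay-independent gradient methods, such as that of Mishchenko et al. (2018), average contractions with scalar weights. An M step weights the workers by matrices, so that argument does not apply.

The closest earlier result is due to Chazan and Miranker (1969). They showed that a linear iteration with matrix $G$ tolerates arbitrary coordinatewise delays exactly when the entrywise absolute value of $G$ has spectral radius below one. When every worker's missing information has rank one, our criterion reduces to theirs for a Gram matrix. In general, $r$ is a multiple of the $1$-radius of Jia (1995), whose extremal norms were studied by Protasov (1997). Theorem 1 builds on these ideas. The principal new results are Theorems 2–4, which exploit the positive semidefiniteness of missing information. The variational formula for $\lambda(d)$ and its known values come from the Banach space literature cited in Section 3.3.

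Section 2 describes the models, and Section 3 gives the algorithm and the main theorems. Section 4 analyzes three concrete computing schemes, and Section 5 concludes. The proofs are in the Appendix.

## 2. Statistical Model

### 2.1 Missing Information on the Workers

Worker $j=1,\dots,k$ holds one of $k$ independent subsets of the data. The parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^d$, and $\ell(\theta)$ is the observed-data log likelihood. Let $Q_j(\theta\mid\theta')$ be the conditional expectation of the complete-data log likelihood of subset $j$, given its observed data, under $\theta'$. When worker $j$ has performed its E step at $\theta_j$, the M step returns

$$
M(\theta_1,\dots,\theta_k)=\arg\max_{\theta}\sum_{j=1}^kQ_j(\theta\mid\theta_j).
$$

We impose the usual regularity conditions at a stationary point $\hat\theta$ of $\ell$.

**A1.** Each $\mathrm D^{10}Q_j$ is continuously differentiable near $(\hat\theta,\hat\theta)$, and the standard information identities hold. In particular, $I_{m,j}=\mathrm D^{11}Q_j(\hat\theta\mid\hat\theta)$ is the conditional covariance of the complete-data score of subset $j$. With $I_c=-\sum_j\mathrm D^{20}Q_j(\hat\theta\mid\hat\theta)$, the observed information $I_c-\sum_jI_{m,j}$ is positive definite.

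**A2.** The map $M$ is well defined, is continuous at $(\hat\theta,\dots,\hat\theta)$, and takes the value $\hat\theta$ there.

Define

$$
u=I_c^{1/2}(\theta-\hat\theta),\qquad B_j=I_c^{-1/2}I_{m,j}I_c^{-1/2},\qquad R=\sum_jB_j,\qquad \rho=\|R\|.
$$

Here $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Each $B_j$ is positive semidefinite, and $\rho<1$. By the implicit function theorem, $M$ is continuously differentiable near the origin in the coordinates $u$, and

$$
M(u_1,\dots,u_k)=\sum_jB_ju_j+o\Big(\max_j|u_j|\Big). \tag{1}
$$

### 2.2 Regression Models

Our examples use the regression $y_i=x_i^\top\beta+\varepsilon_i$, with $\theta=\beta$, in two forms.

In the *missing-response model*, the errors are standard normal and some responses are unobserved. EM imputes them by their fitted values (Healy and Westmacott, 1956).

In the *Student model*, the errors have a $t_\nu$ distribution with known $\nu$ and unit scale. This is the model of Liu et al. (2025) with scalar responses, zero skewness and only $\beta$ unknown. Up to a term free of $\beta$,

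$$
Q_j(\beta\mid\beta')=-\frac12\sum_{i\text{ on worker }j}b(y_i-x_i^\top\beta')(y_i-x_i^\top\beta)^2,
\qquad b(z)=\frac{\nu+1}{\nu+z^2}.
$$

The M step is then their update of $\beta$. A subject with residual $z$ contributes $b(z)x_ix_i^\top$ to $I_c$ and $c(z)x_ix_i^\top$ to the missing information, where

$$
c(z)=\frac{2z^2b(z)}{\nu+z^2}.
$$

These two models realize all the matrix families that we need.

**Proposition 1.** *Let $B_1,\dots,B_k$ be positive semidefinite with sum $R\prec I$.*

*(a) They arise from a missing-response model with a strictly concave log likelihood, in which (1) has no remainder.*

*(b) If $R=\rho I$ with $\rho>0$, then for every $\nu>0$ they also arise from a Student model whose likelihood has one stationary point. That point is the global maximum, and batch EM converges to it from every start.*

## 3. Maximum Likelihood Estimation

### 3.1 Asynchronous EM Algorithm

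> **Algorithm 1.**
> 1. Compute and store $Q_j(\cdot\mid\theta^{(0)})$ for all $j$.
> 2. For $t=0,1,\dots$, repeat:
>    - **Asynchronous E step.** Workers compute local E steps at iterates that they have received. Each result that reaches the manager replaces the stored result for its subset.
>    - **M step.** The manager maximizes the sum of the stored functions to obtain $\theta^{(t+1)}$.

Let $\tau_j(t)\in\{0,\dots,t\}$ index the iterate at which the stored result of worker $j$ was computed. Then

$$
\theta^{(t+1)}=M\big(\theta^{(\tau_1(t))},\dots,\theta^{(\tau_k(t))}\big).
$$

A *schedule* is any choice of these indices with $\tau_j(t)\to\infty$ for each $j$. Its *delays* are the numbers $t-\tau_j(t)$. The free-energy analyses cited above cover schedules with $\tau_j(t)\in\{t,\tau_j(t-1)\}$, and our instability results do not contradict them.

We measure progress by the *generation* of an iterate:

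$$
g(0)=0,\qquad g(t+1)=1+\min_jg(\tau_j(t)).
$$

Batch EM has $g(t)=t$. By induction, $g(t)\to\infty$ for every schedule, and $g(t)\ge t/(D+1)$ if the delays are at most $D$.

### 3.2 Convergence Criteria

We call $\hat\theta$ *stable* if every neighborhood $U$ of $\hat\theta$ contains a neighborhood from which, under every schedule, the iterates remain in $U$ and converge to $\hat\theta$.

We call $\hat\theta$ *unstable* if there are a neighborhood $U$, a bound $D<\infty$, and starting values arbitrarily close to $\hat\theta$ that are driven out of $U$ by schedules with delays at most $D$.

### 3.3 Convergence Assessment of Asynchronous EM

For a word $w=(j_1,\dots,j_n)$, write $B_w=B_{j_1}\cdots B_{j_n}$. Define

$$
r=r(B_1,\dots,B_k)=\lim_{n\to\infty}\Big(\sum_{w\in\{1,\dots,k\}^n}\|B_w\|\Big)^{1/n}.
$$

The limit exists by submultiplicativity. Since $\sum_wB_w=R^n$, we have $r\ge\rho$.

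**Theorem 1.** *Assume A1 and A2.*

*(a) If $r<1$, then $\hat\theta$ is stable. For $0<\epsilon<1-r$, there is a constant $C$ such that, for all sufficiently small $u^{(0)}$ and all schedules,*

$$
|u^{(t)}|\le C(r+\epsilon)^{g(t)}|u^{(0)}|.
$$

*(b) For $0<\epsilon<r$, there are $c>0$, $D<\infty$, a ball $U$ about $0$, and a nonempty open cone $\mathcal C$ with the following property. From every sufficiently small $u^{(0)}\in\mathcal C$, some schedule with delays at most $D$ either leaves $U$ or produces, for every $n$, an iterate with*

$$
g(t)\ge n,\qquad |u^{(t)}|\ge c(r-\epsilon)^n|u^{(0)}|.
$$

*In particular, $\hat\theta$ is unstable if $r>1$. If (1) has no remainder, one may take $U=\mathbb R^d$.*

Thus, $r$ is the exact worst-case rate per generation. It depends on the partition, whereas $R$ does not. The best guarantee that can be given from $R$ alone is

$$
r^*(R)=\sup\Big\{r(B_1,\dots,B_k):k\ge1,\ B_j\succeq0,\ \sum_jB_j=R\Big\}.
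$$

By Proposition 1, this is the worst rate among all models and partitions with missing information $R$.

**Theorem 2.** *For every positive semidefinite $R$,*

$$
\sqrt{2/\pi}\,\|R\|_F\le r^*(R)\le\|R\|_F.
$$

*Moreover, for every $\epsilon>0$ there is a $\delta>0$, independent of the dimension, such that $\|R\|\le\delta\|R\|_F$ implies $r^*(R)\ge(1-\epsilon)\|R\|_F$.*

Batch EM requires each fraction of missing information to be below one. Asynchronous EM is stable if the *sum of their squares* is below one, and this condition is asymptotically necessary for a partition-free guarantee when the fractions are small. In particular, batch EM can be arbitrarily fast in a model where asynchronous EM is unstable.

We next determine the exact thresholds for $\rho$. Let $\lambda(d)$ be the infimum of the numbers $L$ such that every $d$-dimensional subspace of every real Banach space is the range of a linear projection of norm at most $L$. Chalmers and Lewicki (2009) proved that

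$$
\lambda(d)=\sup\Big\{\sum_{i,l=1}^Nt_it_l|v_i^\top v_l|:\ N\ge d,\ t\in\mathbb R_+^N,\ |t|=1,\ \sum_{i=1}^Nv_iv_i^\top=I_d\Big\}; \tag{2}
$$

see also Theorem 1.1 of Deręgowska and Lewandowska (2023).

**Theorem 3.** *Assume A1 and A2. Then*

$$
r\le\rho\,\min\Big\{\lambda(d),\frac{1+\sqrt k}{2}\Big\}.
$$

*Hence $\hat\theta$ is stable if $\rho<1/\lambda(d)$ or if $\rho<2/(1+\sqrt k)$. Conversely, each model of Section 2.2, with any $\nu>0$ in the Student case, has a data set and partition with an unstable global maximum:*

*(a) with $d$ parameters and any prescribed $\rho\in(1/\lambda(d),1)$, for a suitable $k$;*

*(b) with a square number $k$ of workers and any prescribed $\rho\in(2/(1+\sqrt k),1)$, for $d=k+\sqrt k$.*

The values of $\lambda(d)$ proved by Chalmers and Lewicki (2010) and Deręgowska and Lewandowska (2023), together with $\lambda(1)=1$, give the following thresholds.

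| Parameters $d$ | 1 | 2 | 3 | 7 | 23 |
|---|---|---|---|---|---|
| Critical $\rho$ | $1$ | $3/4$ | $(\sqrt5-1)/2$ | $2/5$ | $3/14$ |

For large $d$, Theorem 2 shows that the threshold is asymptotic to $d^{-1/2}$. This agrees with the classical estimates of Kadec and Snobar (1971) and König (1985). For 64 workers, the number used in the large simulations of Liu et al. (2025), the threshold over all models is $2/9$.

### 3.4 Global Convergence

The next assumption covers linear models for Gaussian complete data with known covariance, under censoring, grouping or missingness.

**A3.** We have $\Theta=\mathbb R^d$, and $\ell$ is finite. Up to a term free of $\theta$, the complete-data log likelihood of subset $j$ is $\theta^\top T_j-\theta^\top C_j\theta/2$. The matrices $C_j$ do not depend on the missing data, and $I_c=\sum_jC_j\succ0$.

The total standardized missing information at $\theta$ is

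$$
R(\theta)=I_c^{-1/2}\sum_j\operatorname{Cov}_\theta(T_j\mid\text{observed data})\,I_c^{-1/2}.
$$

Uniform bounds on this matrix give global rates for batch EM (Kunstner, Kumar and Schmidt, 2021). They are harder to use here because different workers evaluate their missing information at different points, where the bound on the sum does not apply. Nevertheless, the Frobenius law persists.

**Theorem 4.** *Assume A3 and $R(\theta)\preceq\bar R$ for all $\theta$, where $\bar R\succ0$ and $\kappa=\sqrt{2\pi}\,\|\bar R\|_F<1$. Then $\ell$ has a unique maximizer $\hat\theta$. For every starting value and every schedule,*

$$
|\bar R^{-1/2}u^{(t)}|\le\kappa^{g(t)}|\bar R^{-1/2}u^{(0)}|.
$$

This condition is within a factor $\pi$ of the best possible for every $\bar R\prec I$. Indeed, if $\kappa>\pi$, then Theorems 1 and 2 and Proposition 1(a) give a model with $R(\theta)\equiv\bar R$ and unbounded iterates.

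## 4. Analytical Study

We now examine three schemes that restrict the delays or the partition.

### 4.1 Scheme I: Round Robin With Constant Latency

Take $d=2$ and three workers, labeled $0,1,2$. Iterate $s$ is sent to worker $s\bmod3$, and its result is first used in computing iterate $s+5$. Results arrive in order, and no delay exceeds six. Let

$$
v_s=(\cos(\pi s/3),\sin(\pi s/3))^\top,\qquad B_j=\tfrac23\rho\,v_jv_j^\top.
$$

**Proposition 2.** *In the missing-response model with these matrices and $3/4<\rho<1$, the iterates are unbounded for every starting value outside one line.*

For example, give worker $j$ five subjects with covariate $v_j$, four of whose responses are missing. Then $\rho=4/5$, so this regression with 15 subjects diverges. By Theorem 3, the threshold $3/4$ is therefore exact for in-order schedules as well.

### 4.2 Scheme II: Limited Staleness

Suppose that each M step uses results from at most $s$ distinct iterates. This holds with $s=D+1$ if the delays are at most $D$. It holds with $s=1+(1-\gamma)k$ if a fraction $\gamma$ of the results are computed at the current iterate.

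**Proposition 3.** *Under A1 and A2, $\hat\theta$ is stable for these schedules if $\rho\sqrt s<1$. Conversely, let $k$ be a power of $4$ and $2/(1+\sqrt k)<\rho<1$. There is a missing-response model with this $\rho$ and $k$ workers in which, from every start other than $\hat\theta$, some schedule with delays below $4k$ gives unbounded iterates.*

The critical value of $\rho$ under delays at most $D$ thus has order $D^{-1/2}$.

### 4.3 Scheme III: Randomly Divided Data

Generate independent subjects from the Student model, with $x_i\sim N(0,I_d)$ independent of $\varepsilon_i$. Give each worker $m$ subjects, and put

$$
\rho_\nu=\frac2{\nu+3},\qquad
\omega_\nu=\frac{12(\nu+1)(\nu+2)}{\nu(\nu+3)(\nu+5)(\nu+7)}.
$$

**Proposition 4.** *Fix $m$ and $d$, and let $k\to\infty$. At any strongly consistent root of the likelihood equations, $\rho\to\rho_\nu$ and $r\to r_{m,d}$ almost surely, for a constant $r_{m,d}$. These limits satisfy*

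$$
r_{m,d}^2\le\rho_\nu^2+\frac{(d+2)\omega_\nu}{m},
\qquad r_{1,d}\ge\rho_\nu\sqrt{2d/\pi}.
$$

*If $m\to\infty$ and $d/m\to a<\infty$, then $r_{m,d}\to(\rho_\nu^2+a\omega_\nu)^{1/2}$.*

In this model, arbitrary delays cost almost nothing per generation when $m\gg d$. With small subsets, even correctly specified data can be unstable. Cauchy regression with one subject per worker has $r_{1,d}>1$ for all $d\ge7$, although its limiting batch rate is $1/2$.

## 5. Conclusion

The operator norm of the missing information governs batch EM. Under arbitrary delays and the worst division of that information, the Frobenius norm takes its place. The exact loss for a given number of parameters is the maximal projection constant. The examples locate the danger in workers whose missing information points in different directions, and Scheme III shows that large random subsets can remove it.

Our results do not decide the boundary case $r=1$, the exact threshold for nonsquare $k$, or the best constant in Theorem 4. Apart from Scheme I, the lower bounds use schedules that may reorder results, so they do not give the in-order thresholds for $d\ge3$. Conditional maximization over several parameter blocks, as in the full ADECME algorithm, changes the linearization (1) and is not covered.

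## Appendix A. Proof of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

Write $B_j=\sum_{i\in J_j}v_iv_i^\top$, with disjoint index sets $J_j$.

For (a), give worker $j$ subjects with covariates $v_i$, $i\in J_j$, and missing responses. Add observed subjects whose covariates satisfy $\sum xx^\top=I-R\succ0$. Then $I_c=I$ and

$$
M(\beta_1,\dots,\beta_k)=\sum_jB_j\beta_j+\sum_{\rm observed}xy,
$$

which proves the claim.

For (b), put $x_i=v_i/\sqrt\rho$ and $a^2=\nu\rho/(2-\rho)<\nu$. For each $i\in J_j$, give worker $j$ the two subjects $(x_i,a)$ and $(x_i,-a)$. Up to a constant,

$$
\ell(\beta)=-\frac{\nu+1}2\sum_i\log\big\{(\nu+a^2)^2+2(\nu-a^2)(x_i^\top\beta)^2+(x_i^\top\beta)^4\big\}.
$$

Since $\sum_ix_ix_i^\top=I$, this function tends to $-\infty$ at infinity, and $\beta^\top\nabla\ell(\beta)<0$ for $\beta\ne0$. Its only stationary point is therefore the global maximum $0$. Batch EM stays in a compact level set and its limit points are stationary (Wu, 1983), so it converges to $0$.

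At this point, $I_c=2b(a)I$ and $I_{m,j}=2c(a)B_j/\rho$. Since $c(a)/b(a)=\rho$, the standardized matrices are the $B_j$. ∎

### A.2 An Extremal Norm

The following eigenmeasure construction is standard for products of random matrices; see Kesten (1973).

**Lemma 1.** *There is an orthogonal decomposition $\mathbb R^d=\bigoplus_lE_l$ into subspaces invariant under all $B_j$, with numbers $r_l\ge0$ and probability measures $\mu_l$ on their unit spheres, such that*

$$
\int\sum_jh(B_je)\,\mu_l(de)=r_l\int h(e)\,\mu_l(de) \tag{3}
$$

*for every continuous $h$ that is positively homogeneous of degree one. If $N_l(u)=\int|e^\top u|\,\mu_l(de)$, then $N=\sum_lN_l$ is a norm. Moreover, $r=\max_lr_l$.*

*Proof.* The $B_j$ are symmetric, so $\mathbb R^d$ is an orthogonal sum of minimal common invariant subspaces. If all $B_j$ vanish on $E_l$, it is a line, and we take $r_l=0$ and any $\mu_l$.

Otherwise, their common kernel in $E_l$ is zero by minimality. Identify continuous functions on the sphere of $E_l$ with their homogeneous extensions, and set $Th(e)=\sum_jh(B_je)$. This operator is positive, and $T1(e)=\sum_j|B_je|$ is bounded away from zero. The map $\mu\mapsto T^*\mu/\int T1\,d\mu$ is weakly continuous on probability measures. The Schauder–Tychonoff theorem gives a fixed point, which satisfies (3).

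Taking $h(e)=|e^\top u|$ gives

$$
\sum_jN_l(B_ju)=r_lN_l(u).
$$

The kernel of $N_l$ in $E_l$ is thus a proper invariant subspace, and hence is zero. This shows that $N$ is a norm. Summing over words of length $n$ gives $\sum_wN(B_wu)=\sum_lr_l^nN_l(u)$. Sum this identity over a basis and use equivalence of norms to obtain $r=\max_lr_l$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Let $N^*$ be the dual norm of $N$. For every $e$,

$$
e^\top\sum_jB_ju_j\le\sum_jN(B_je)N^*(u_j)\le rN(e)\max_jN^*(u_j).
$$

By (1), $N^*(M(u_1,\dots,u_k))\le(r+\epsilon)\max_jN^*(u_j)$ on a small $N^*$-ball. Induction gives $N^*(u^{(t)})\le(r+\epsilon)^{g(t)}N^*(u^{(0)})$.

**Part (b).** Let $\mu^+$ be the sum of the $\mu_l$ with $r_l=r$, and let $\mu^-$ be the sum of the rest. Define $N^\pm$ in the same way. Let $r^-<r$ be the largest remaining $r_l$, or zero if there is none. For a finite set $S$, put

$$
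h_S(e)=\max_{u,u'\in S}e^\top(u-u'),\qquad W^\pm(S)=\int h_S\,d\mu^\pm.
$$

Because $N$ is a norm, there is a constant $C_0$ such that

$$
\operatorname{diam}S\le C_0\{W^+(S)+W^-(S)\},\qquad W^+(S)\le d\operatorname{diam}S. \tag{4}
$$

Choose $\eta>0$ so small that $\eta'=d(2k+1)C_0\eta$ satisfies $2\eta'\le\epsilon$ and $4\eta'\le r-r^-$. By continuous differentiability, there is a ball $U$ on which

$$
\Big|M(u_1,\dots,u_k)-M(u_1',\dots,u_k')-\sum_jB_j(u_j-u_j')\Big|\le\eta\max_j|u_j-u_j'|. \tag{5}
$$

If $M$ is linear, this holds on $\mathbb R^d$. Fix an $\eta$-net of the unit sphere with $L\ge2$ points.

*One round.* Given a finite $S\subset U$ and a net point $e$, choose $u_j(e)\in S$ maximizing $e^\top B_ju$. Let $S'$ consist of the $L$ values $M(u_1(e),\dots,u_k(e))$. We claim that, for every unit vector $e$,

$$
\Big|h_{S'}(e)-\sum_jh_S(B_je)\Big|\le(2k+1)\eta\operatorname{diam}S. \tag{6}
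$$

The upper bound on $h_{S'}$ follows from (5). For the lower bound, choose net points $e'$ and $e''$ within $\eta$ of $e$ and $-e$. Since $\|B_j\|\le1$, the points $u_j(e')$ and $u_j(e'')$ respectively maximize and minimize $e^\top B_ju$ over $S$ to within $\eta\operatorname{diam}S$. Applying (5) to these two tuples proves (6).

Integrate (6), and use (3) and (4). If $W^-(S)\le W^+(S)$, we obtain

$$
W^+(S')\ge(r-2\eta')W^+(S)\ge(r^-+2\eta')W^+(S)\ge W^-(S'). \tag{7}
$$

*The schedule.* Let

$$
\mathcal C=\{u:N^-((I-R)u)<\tfrac12N^+((I-R)u)\}.
$$

This is a nonempty open cone because $I-R$ is invertible. Put $S_0=\{u^{(0)},u^{(1)}\}$. Since $u^{(0)}-u^{(1)}=(I-R)u^{(0)}+o(|u^{(0)}|)$, all small $u^{(0)}\in\mathcal C$ satisfy

$$
W^-(S_0)\le W^+(S_0),\qquad W^+(S_0)\ge c_0|u^{(0)}|
$$

for a fixed $c_0>0$.

While $S_n\subset U$, use the next $L$ M steps to compute $S_{n+1}=S_n'$. The delays are at most $2L$, and the iterates in $S_n$ have generation at least $n$. If an iterate leaves $U$, continue synchronously. Otherwise, (4) and (7) give, for all $n$,

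$$
\max_{u\in S_n}|u|\ge\frac{c_0}{2d}(r-\epsilon)^n|u^{(0)}|.\qquad∎
$$

## Appendix B. Proof of Theorem 2

### B.1 Reduction to Gram Matrices

For nonzero vectors $v_1,\dots,v_N$, let $\Gamma$ be the matrix with entries $|v_i^\top v_l|$. It is symmetric and nonnegative, so $\|\Gamma\|$ is its Perron root.

**Lemma 2.** *If $B_j=\sum_{i\in J_j}v_iv_i^\top$ for a partition $(J_j)$ of the indices, then $r\le\|\Gamma\|$. Equality holds when every $J_j$ is a singleton.*

*Proof.* Put $a_i=|v_i|>0$. Then

$$
\sum_{i_1,\dots,i_n}\|v_{i_1}v_{i_1}^\top\cdots v_{i_n}v_{i_n}^\top\|=a^\top\Gamma^{n-1}a.
$$

The $n$th root tends to $\|\Gamma\|$. This proves the singleton case, and the triangle inequality gives the general case. ∎

The upper bound in Theorem 2 follows, since

$$
r^2\le\|\Gamma\|_F^2=\sum_{i,l}(v_i^\top v_l)^2=\operatorname{tr}R^2.
$$

For the lower bounds, let $V$ be a random vector with finitely many values and $\mathbb E VV^\top\preceq R$. Let $V'$ be an independent copy. To each value $z_i$, of probability $\pi_i$, assign a worker with $v_i=\sqrt{\pi_i}z_i$. Add rank-one workers to bring the sum to $R$; this cannot decrease $\|\Gamma\|$. Applying $\Gamma$ to the vector $(\sqrt{\pi_i})$ gives

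$$
r^*(R)^2\ge\mathbb E\big[\{\mathbb E(|V^\top V'|\mid V)\}^2\big]\ge(\mathbb E|V^\top V'|)^2. \tag{8}
$$

Take $V=R^{1/2}\xi_n$, where the coordinates of $\xi_n$ are independent standardized sums of $n$ random signs. With a third independent copy $V''$, the middle term of (8) is $\mathbb E(|V^\top V'||V^\top V''|)$. By the central limit theorem and uniform integrability, it tends to

$$
\frac2\pi\mathbb E|R\xi|^2=\frac2\pi\|R\|_F^2,\qquad \xi\sim N(0,I).
$$

This proves the first lower bound.

### B.2 A Covering Lemma

To remove the constant, we need $|V^\top V'|$ to be nearly deterministic. For a flat spectrum, this can be done by placing signs on the lines of a block design, as in Steiner frames (Fickus, Mixon and Tremain, 2012). The next lemma adapts that idea to an arbitrary spectrum.

**Lemma 3.** *For every $\epsilon>0$ there is a $\delta>0$ with the following property. If $p_1,\dots,p_d\in(0,\delta]$ and $\sum_lp_l^2\ge1+\epsilon$, there are finite unions of intervals $A_l\subset[0,1)$, of length at most $p_l$, such that the sets $A_l\times A_l$ cover $[0,1)^2$.*

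*Proof.* Call $A\times A$ a *tile of side $s$* if $A$ has length $s$. For a prime power $q$, cut $A$ into $q^2$ equal parts and label them by the points of the affine plane over $\mathbb F_q$. The unions along its lines give $q^2+q$ tiles of side $s/q$. They cover $A\times A$, because any two points lie on a line. We call this a *$q$-subdivision*. It multiplies the total area, counted with multiplicity, by $1+1/q$.

Choose $\eta>0$ with $(1+\eta)^6<1+\epsilon$. Let $s_0=2^{-m}$, $s_{i+1}=s_i^2$ and $\delta=s_0^2$, where $m$ will be large. By the prime number theorem, we may assume that $s_0\le\eta$ and that there is a prime

$$
q_n\in[(1+\eta)^n,(1+\eta)^{n+1}]
$$

whenever $(1+\eta)^n\ge1/s_0$.

*Batches.* Put the index $l$ in class $(i,n)$ if $s_i^4<p_l\le s_i^2$ and $n$ is the least integer with $(1+\eta)^n\ge s_i/p_l$. Call $i$ its level. Then

$$
s_i/q_n\le p_l\le(1+\eta)^2s_i/q_n.
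$$

Level $i$ has at most $L_i=2+2\log(1/s_i)/\log(1+\eta)$ nonempty classes. Split each class into batches of $q_n^2+q_n$ indices, with at most one incomplete batch.

A complete batch of level $i$ can cover any tile of side $s_i$: take its sets $A_l$ from a $q_n$-subdivision of that tile. Every batch of level $i$, complete or not, satisfies

$$
\sum_{l\in\text{batch}}p_l^2\le(1+\eta)^5s_i^2.
$$

*Covering.* Start with a $(1/s_0)$-subdivision of $[0,1)^2$. At level $i=0,1,\dots$, assign complete batches to distinct unassigned tiles of side $s_i$ while both are available. Then apply a $(1/s_i)$-subdivision to every unassigned tile, and pass to the next level.

If the tiles run out, we have the required cover, with $A_l$ empty for unused indices. Otherwise, every complete batch is used. The assigned tiles have total area at most $(1+s_0)\prod_{i\ge0}(1+s_i)$, so

$$
\sum_lp_l^2\le(1+\eta)^5\Big\{(1+s_0)\prod_{i\ge0}(1+s_i)+\sum_{i\ge0}L_is_i^2\Big\}.
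$$

The expression in braces tends to one as $m\to\infty$. For large $m$ it is at most $1+\eta$, which contradicts $\sum_lp_l^2\ge1+\epsilon$. ∎

### B.3 Asymptotic Sharpness

Let $\rho_l$ be the positive eigenvalues of $R\ne0$, with orthonormal eigenvectors $e_l$. Set $a=\|R\|_F/\sqrt{1+\epsilon}$ and $p_l=\rho_l/a$. Lemma 3 applies when $\|R\|/\|R\|_F$ is small enough.

Let $Z$ be uniform on $[0,1)$, and let $\sigma_l$ be random signs, all independent. Define

$$
V=\sqrt a\sum_l\sigma_l\mathbf 1\{Z\in A_l\}e_l.
$$

This vector has finitely many values, and $\mathbb E VV^\top\preceq R$. Given $(Z,Z')$, the variable $V^\top V'/a$ is a sum of independent signs. By the covering property, the sum has at least one term. Its mean absolute value is therefore at least one, by Jensen's inequality. Now (8) gives $r^*(R)\ge a\ge(1-\epsilon)\|R\|_F$. ∎

## Appendix C. Proof of Theorem 3

We may assume $\rho>0$.

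### C.1 The Number of Parameters

Decompose all the $B_j$, and also $\rho I-R$, into rank-one terms $\rho v_iv_i^\top$. Then $\sum_iv_iv_i^\top=I$. Lemma 2, monotonicity of the Perron root and (2) give $r\le\rho\lambda(d)$.

Conversely, suppose that $\rho\lambda(d)>1$. By (2), there are vectors with $\sum_iv_iv_i^\top=I$ and $\rho\|\Gamma\|>1$. The rank-one workers $B_i=\rho v_iv_i^\top$ have $R=\rho I$ and $r>1$. Proposition 1 and Theorem 1 prove (a).

### C.2 The Number of Workers

For rank-one matrices, the bound follows from König, Lewis and Lin (1983). The following argument allows any ranks.

Define $A:\mathbb R^d\to(\mathbb R^d)^k$ by $Au=\rho^{-1/2}(B_j^{1/2}u)_j$, and let $\Pi_j$ project onto block $j$. Then $\|A\|\le1$ and $B_j=\rho A^\top\Pi_jA$. The matrix $K=AA^\top$ satisfies $0\preceq K\preceq I$, so $K=(I+S)/2$ with $\|S\|\le1$. For a word of length $n$,

$$
B_w=\rho^nA^\top\Pi_{j_1}K\Pi_{j_2}\cdots K\Pi_{j_n}A.
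$$

Expand the $n-1$ factors $K$, and fix a term with $s$ factors $S$. Each identity factor forces the adjacent indices to agree, so at most $k^{s+1}$ words survive. Summing successively over $i_0,\dots,i_s$ shows that

$$
\sum_{i_0,\dots,i_s}|\Pi_{i_0}S\Pi_{i_1}\cdots S\Pi_{i_s}Au|^2\le|u|^2.
$$

By the Cauchy–Schwarz inequality, the sum of the corresponding norms is at most $k^{(s+1)/2}|u|$. The binomial theorem now gives

$$
\sum_w|B_wu|\le\rho^n\sqrt k\Big(\frac{1+\sqrt k}2\Big)^{n-1}|u|.
$$

Summing over a basis proves $r\le\rho(1+\sqrt k)/2$.

For equality, let $k=m^2$. Index rows and columns by $(\mathbb Z/m\mathbb Z)^2$, and take the Fourier-type matrix

$$
H_{(a,b),(a',b')}=\exp\{2\pi\mathrm i(ab'-a'b)/m\}.
$$

It is Hermitian, has unit diagonal, and satisfies $H^2=kI$. Thus $P=(I+H/m)/2$ is an orthogonal projection of rank $(k+m)/2$. It is the Gram matrix of vectors $z_j\in\mathbb C^{(k+m)/2}$ with $\sum_jz_jz_j^*=I$.

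Regard $B_j=\rho z_jz_j^*$ as a positive semidefinite operator on $\mathbb R^{k+m}$. This preserves products and their norms, so the calculation in Lemma 2 still applies. Every row of $(|P_{il}|)$ sums to $(1+\sqrt k)/2$. Hence $r=\rho(1+\sqrt k)/2$, and Proposition 1 and Theorem 1 prove (b). ∎

## Appendix D. Proof of Theorem 4

Under A3, the observed log likelihood of subset $j$ is $\Lambda_j(\theta)-\theta^\top C_j\theta/2$, where $\Lambda_j$ is a finite log-Laplace transform. It is smooth and convex, and its gradient and Hessian are the conditional mean and covariance of $T_j$. Therefore,

$$
M(\theta_1,\dots,\theta_k)=I_c^{-1}\sum_j\nabla\Lambda_j(\theta_j).
$$

Since $\bar R\prec I$, the function $\ell$ is strongly concave and has a unique maximizer $\hat\theta$.

Let $f_j$ be $\Lambda_j$ minus its tangent plane at $\hat\theta$, written in the coordinates $u$. These functions are convex, and

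$$
f_j\ge0,\qquad \sum_jf_j(y)\le\tfrac12y^\top\bar Ry,\qquad M(u_1,\dots,u_k)=\sum_j\nabla f_j(u_j). \tag{9}
$$

Fix $u_1,\dots,u_k$. Put $a=\max_j|\bar R^{-1/2}u_j|$, $p_j=\nabla f_j(u_j)$ and $\gamma_j=|\bar R^{1/2}p_j|$. Since $p_j^\top u_j\le a\gamma_j$, convexity and nonnegativity give

$$
f_j(y)\ge\max\{0,\ p_j^\top y-a\gamma_j\}.
$$

We evaluate all these inequalities at one random point,

$$
Y=h+\sigma\bar R^{1/2}\xi,\qquad \xi\sim N(0,I),\qquad \sigma=a\sqrt{\pi/2}.
$$

If $p_j\ne0$, restricting the expectation to the half-space $\{p_j^\top\bar R^{1/2}\xi>0\}$ gives

$$
\mathbb Ef_j(Y)\ge\frac12p_j^\top h+\frac{\sigma\gamma_j}{\sqrt{2\pi}}-\frac{a\gamma_j}2=\frac12p_j^\top h.
$$

The same bound is trivial if $p_j=0$. Let $p=\sum_jp_j$. Summing over $j$ and using (9), we obtain

$$
p^\top h\le h^\top\bar Rh+\sigma^2\|\bar R\|_F^2.
$$

The choice $h=\bar R^{-1}p/2$ yields $|\bar R^{-1/2}p|\le2\sigma\|\bar R\|_F=\kappa a$. Since $p=M(u_1,\dots,u_k)$, induction on $t$ completes the proof. ∎

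## Appendix E. Proof of Propositions 2–4

### E.1 Proof of Proposition 2

Set $u^{(s)}=u^{(0)}$ for $s<0$. Since $v_{s+3}=-v_s$,

$$
u^{(t)}=\frac{2\rho}3\sum_{s=t-7}^{t-5}v_sv_s^\top u^{(s)},\qquad t\ge1.
$$

Let $e_t=v_t^\top(u^{(t)}-u^{(0)})$, which vanishes for $t\le0$. Using $v_{t-5}+2v_{t-6}+v_{t-7}=3v_t$, we get

$$
e_t=\frac\rho3(e_{t-5}+2e_{t-6}+e_{t-7})-(1-\rho)v_t^\top u^{(0)},\qquad t\ge1.
$$

If the iterates are bounded, then for $0<z<1$,

$$
\Big\{1-\frac\rho3z^5(1+z)^2\Big\}\sum_{t\ge1}e_tz^t=-(1-\rho)\Big(\sum_{t\ge1}z^tv_t\Big)^\top u^{(0)}.
$$

For $\rho>3/4$, the expression in braces has a root $z_0\in(0,1)$. Identifying $\mathbb R^2$ with $\mathbb C$, we have

$$
\sum_{t\ge1}z_0^tv_t=\frac{z_0e^{\mathrm i\pi/3}}{1-z_0e^{\mathrm i\pi/3}}\ne0.
$$

Boundedness therefore forces $u^{(0)}$ onto the line orthogonal to this vector. ∎

### E.2 Proof of Proposition 3

Group the workers by the iterate that they use. Let $G_a$ be the sum of the $B_j$ in group $a$. For a unit vector $e$,

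$$
\sum_ae^\top G_au_a\le\Big(\sum_ae^\top G_ae\Big)^{1/2}\Big(\sum_au_a^\top G_au_a\Big)^{1/2}\le\rho\sqrt s\max_a|u_a|.
$$

Stability follows as in Theorem 1(a).

For $k=4^m$, let $H=(2I_4-\mathbf 1\mathbf 1^\top)^{\otimes m}$. This symmetric sign matrix has unit diagonal and satisfies $H^2=kI$. Hence $\rho(I+H/\sqrt k)/2$ is the Gram matrix of real vectors with $\sum_jv_jv_j^\top=\rho I$. Take $B_j=v_jv_j^\top$ in Proposition 1(a).

Start with $S_0=\{u^{(0)},\rho u^{(0)}\}$. Given $S_n$, use $2k$ M steps to maximize and minimize each $v_i^\top\sum_jB_ju_j$ over $u_j\in S_n$, and call the resulting set $S_{n+1}$. The delays are below $4k$. In the notation of Appendix A.3,

$$
h_{S_{n+1}}(v_i)=\sum_j|v_i^\top v_j|\,h_{S_n}(v_j).
$$

The sum of these widths is positive initially when $u^{(0)}\ne0$. Each round multiplies it by $\rho(1+\sqrt k)/2>1$. ∎

### E.3 Proof of Proposition 4

The variable $Z=\varepsilon^2/(\nu+\varepsilon^2)$ has a $\operatorname{Beta}(1/2,\nu/2)$ distribution, and

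$$
b(\varepsilon)=\frac{\nu+1}{\nu}(1-Z),\qquad c(\varepsilon)=\frac{2(\nu+1)}{\nu}Z(1-Z).
$$

Beta moments give $\mathbb Eb(\varepsilon)=1$, $\mathbb Ec(\varepsilon)=\rho_\nu$ and $\mathbb Ec(\varepsilon)^2=\omega_\nu$.

Let $\tilde B_j=(km)^{-1}\sum c(\varepsilon_i)x_ix_i^\top$, with the sum over the subjects of worker $j$. The functions $b$ and $c$ are bounded and Lipschitz. Consistency and the strong law therefore give, almost surely,

$$
I_c/(km)\to I,\qquad \sum_j\|B_j-\tilde B_j\|\to0,\qquad R\to\rho_\nu I.
$$

The strong law, a common Lipschitz bound and rotation invariance then give, uniformly over unit vectors $e$,

$$
\sum_j|B_je|\to r_{m,d}:=\mathbb E|Y|,\qquad Y=\frac1m\sum_{i=1}^mc(\varepsilon_i)x_{i1}x_i.
$$

Iterating over the letters of a word shows that

$$
\min_{|e|=1}\sum_j|B_je|\le r\le\max_{|e|=1}\sum_j|B_je|.
$$

Thus $r\to r_{m,d}$.

The upper bound follows from $\mathbb E|Y|^2=(1-1/m)\rho_\nu^2+(d+2)\omega_\nu/m$. For $m=1$, the independence of a Gaussian vector's length and direction gives

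$$
r_{1,d}=\rho_\nu\,d\,\frac{\mathbb E|x_{11}|}{\mathbb E|x_1|}\ge\rho_\nu\sqrt{2d/\pi}.
$$

Finally, $|Y|^2$ has the same distribution as

$$
\Big\{\frac1m\sum_ic(\varepsilon_i)x_{i1}^2\Big\}^2+\Big\{\frac1m\sum_ic(\varepsilon_i)^2x_{i1}^2\Big\}\frac{\chi^2_{d-1}}m,
$$

with an independent chi-squared variable. This tends in probability to $\rho_\nu^2+a\omega_\nu$. Boundedness of $\mathbb E|Y|^2$ gives convergence of $\mathbb E|Y|$. ∎
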